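\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Menu Competition among Heterogeneous Firms:\\ When Bertrand's Conclusion Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojima and Pakzad-Hurson show that if two identical firms must offer wages that are monotone in productivity, pure equilibria yield exactly the Bertrand allocations. I allow correlated strategies and any number $n\ge2$ of constant-returns firms. Each firm has its own productivities and its own limits on pay gaps, which must permit paying every worker her productivity. A condition on pairs of worker types is necessary and sufficient for all equilibria to be competitive under every population with finite mean productivity. Identical firms always satisfy it. Whether or not it holds, I find the exact population-free lower bound on each worker's wage. When total regret is a fraction $\varepsilon$ of efficient output, the worst average shortfall from this bound across markets is of order $1/\sqrt{\log(1/\varepsilon)}$, compared with at most order $\sqrt\varepsilon$ when no firm rations its offers.
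\end{abstract}

\section{Introduction}

Bertrand competition for a worker places her at the firm where she is most productive, at a wage no lower than her value to the runner-up. The usual argument looks at one worker at a time. It is unavailable when pay rules tie a firm's wages together, because a bid for one worker may then force a raise for many others.

\citet{KPH} prove that the conclusion survives one such rule. In their model, two identical firms choose whom to make offers to, and offers must be nondecreasing in productivity. Productivity has a density on $[0,1]$ that is bounded above and away from zero. Their Theorem 1 says that pure equilibria induce exactly the allocations in which almost every worker is hired at her productivity. They also note extensions to more firms and to finitely many productivity levels.

This paper asks how far that theorem reaches. If firms value workers differently, the same equal pay law imposes a different ranking on each of them. A firm may then decline to bid for a worker because it ranks her below employees whom it obtains cheaply. Her eventual employer obtains her cheaply in turn, and may decline to bid for someone else. The question is when such a chain can start, and where it ends.

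I consider $n\ge2$ firms with constant returns and an arbitrary, possibly multidimensional, space of worker types. Each firm has its own productivity function and its own pairwise limits on pay gaps, of which monotonicity is one example. The standing assumptions are that a firm is permitted to pay every worker her productivity and that mean productivity is finite. Firms may ration offers, and their strategies may be mixed or correlated.

The main result is a characterization. Call a worker's second-highest productivity her Bertrand wage. A firm is a \emph{contender} for her if it can offer that wage without a loss, and without being forced above the Bertrand wage of anyone else. A market is \emph{contested} if every worker has two contenders, including a firm at which she is most productive. Theorem~\ref{main} shows that all equilibria are competitive, for every population, if and only if the market is contested. In a contested market, the equilibria in which no offer exceeds productivity induce exactly the Bertrand allocations. Markets with identical firms are contested, so the theorem of Kojima and Pakzad-Hurson follows, now for correlated equilibria and without a density.

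Two further results describe what remains when the hypotheses fail. Theorem~\ref{floor} finds, in any market, the highest wage that a worker is guaranteed across all populations and equilibria. Theorem~\ref{approx} treats firms that only approximately optimize. With relative regret $\varepsilon$, the average shortfall from the guaranteed wage is at most of order $1/\sqrt{\log(1/\varepsilon)}$, and some two-firm markets attain this order.

The proof associates with each menu a \emph{shadow wage}, the least that the firm could offer a further worker given its existing offers, once these are capped at productivity. Rationing lets a shadow wage exceed the wage that a worker actually earns, which prevents the firm from outbidding her employer by a small amount. Averaging wage cuts over all scales shows that this almost never happens in equilibrium. This step takes the place of the six cases in \citet{KPH} and is the source of the logarithm. The converse orders types by a procedure resembling that of \citet{Dijkstra}, and makes each type much rarer than the one before. Low wages then spread from type to type, in the spirit of the contagion in \citet{Rubinstein}.

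The closest other results concern prices that are not linked by a menu constraint. \citet{JS} and \citet{FLN} establish the Bertrand conclusion for correlated equilibria with one product, and \citet{XZZ} obtain zero profit for identical firms under any market segmentation when willingness to pay is bounded. Following \citet{IS}, \citet{Agrawal} and \citet{Chemla} show that the worst shortfall in approximate correlated equilibria with one product is of order $\sqrt\varepsilon$. I use their calculation for upward deviations, a class of deviations that also appears in \citet{FLN} and \citet{BBM}. Theorem~\ref{approx} shows that their rate extends to menus without rationing and fails with it. \citet{GKP} study pay rules that can forbid paying productivity, which lie outside the present model.

Section~\ref{model} states the model and results, Section~\ref{proof} gives the proof, and Section~\ref{discussion} discusses scope. The Appendix contains the remaining proofs.

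\section{Model and Results}\label{model}

There are $n\ge2$ firms and a standard Borel space $\Theta$ of worker types. Type $\theta$ produces $v_i(\theta)\in[0,\infty)$ at firm $i$, where $v_i$ is Borel. Let $h(\theta)$ and $s(\theta)$ be the highest and second-highest of these $n$ numbers, counted with multiplicity. Firm $i$ is \emph{best} for $\theta$ if $v_i(\theta)=h(\theta)$.

The \emph{pay rule} of firm $i$ is a Borel function $d_i:\Theta^2\to[0,\infty]$ with $d_i(\theta,\theta)=0$ and $d_i(\theta,\theta'')\le d_i(\theta,\theta')+d_i(\theta',\theta'')$. It need not be symmetric. A function $g$ is \emph{$i$-admissible} if, throughout its domain,
\[
g(\theta)\le g(\theta')+d_i(\theta,\theta').
\]
I assume throughout that \emph{$v_i$ is $i$-admissible for every $i$}, and call these data a \emph{market}.

The leading pay rule is \emph{monotonicity}: $d_i(\theta,\theta')=0$ if $v_i(\theta)\le v_i(\theta')$, and $d_i(\theta,\theta')=\infty$ otherwise. Other examples are monotonicity in a partial order of skills that $v_i$ respects, and the rule $d_i(\theta,\theta')=|v_i(\theta)-v_i(\theta')|$, under which pay gaps cannot exceed productivity gaps.

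A \emph{population} is a Borel probability $F$ on $\Theta$ with $V:=\int h\,dF<\infty$. Workers are pairs $x=(\theta,\ell)\in X:=\Theta\times[0,1]$, distributed according to the product $\mu$ of $F$ and Lebesgue measure. Functions of types, including $d_i$, are also read as functions of workers.

A \emph{menu} for firm $i$ is a nonnegative, $i$-admissible Borel function on a Borel set of workers. Record the absence of an offer as $-\infty$. A firm \emph{rations} if it leaves some worker without an offer. Firms choose menus simultaneously. Each worker then takes a highest-paying option, where unemployment pays zero. A firm's profit is the integral of productivity minus wage over its hires.

To allow randomization, let $(\omega_0,\dots,\omega_n)$ be signals in standard Borel spaces, with any joint law $P$. A \emph{profile} consists of these signals, a Borel map $w_i(\omega_i,x)$ for each firm that gives a menu for each $\omega_i$, and a Borel rule by which workers select a highest-paying option. That rule may depend on $\omega_0$, on $x$, and on the offers that $x$ receives.\footnote{\citet{KPH} assign a penalty to nonmeasurable hiring. I require Borel strategies instead.} The symbol $\E$ and the term ``almost everywhere'' refer to $P\otimes\mu$.

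Let $\pi_i$ be firm $i$'s expected profit. Its \emph{regret} $r_i\ge0$ is the supremum of what it can gain by replacing $w_i$ with another such map. Put $R:=\sum_i r_i$. An \emph{equilibrium} is a profile with $R=0$, so the term includes correlated equilibria. An equilibrium is \emph{pure} if the signals are constant, and \emph{mixed} if $\omega_0$ is constant and the other signals are independent. A profile is \emph{without overbidding} if $w_i\le v_i$ almost everywhere for every $i$.

An \emph{allocation} is a Borel assignment $a:X\to\{0,1,\dots,n\}$ together with a Borel wage $W\ge0$ that is $i$-admissible on $\{a=i\}$ for each firm $i$ and is zero for the unemployed, $\{a=0\}$. A worker's output is $y:=v_a$, where $v_0:=0$. Allocations that agree almost everywhere are identified. An allocation is
\begin{enumerate}
\item \emph{competitive} if $y=h$ and $s\le W\le h$ almost everywhere;
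\item \emph{Bertrand} if $y=h$ and $W=s$ almost everywhere.
\end{enumerate}
The two notions coincide for identical firms. An equilibrium is called competitive, or Bertrand, if its allocation has that property with probability one.

Firm $i$ is a \emph{contender} for $\theta$ if
\[
v_i(\theta)\ge s(\theta)\qquad\text{and}\qquad s(\theta)\le s(\theta')+d_i(\theta,\theta')\quad\text{for all }\theta'\in\Theta.
\]
The market is \emph{contested} if every type has at least two contenders, at least one of which is best for that type. This condition does not involve the population. The main result is the following.

\begin{theorem}\label{main}
All equilibria are competitive, for every population, if and only if the market is contested. More precisely:
\begin{enumerate}
\item[(a)] In a contested market with any population, every equilibrium is competitive, every equilibrium without overbidding is Bertrand, and every Bertrand allocation is induced by a pure equilibrium without overbidding.
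\item[(b)] In any other market, there is a population on at most $n+1$ types for which a mixed equilibrium without overbidding exists, and no equilibrium without overbidding is competitive.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that (i) every type has at least two best firms, or (ii) all firms have the same pay rule. Then the market is contested. For every population, every equilibrium is competitive and every competitive allocation is induced by a pure equilibrium.
\end{corollary}

Theorem 1 of \citet{KPH} is the case of pure equilibria with $n=2$, $\Theta=[0,1]$, $v_1(\theta)=v_2(\theta)=\theta$, monotonicity, and their density assumption. Their hiring densities correspond to assignments by splitting the interval of indices $\ell$.

For a market that is not contested, take two firms subject to monotonicity and two types with productivity vectors $(1,3)$ and $(3,2)$. The Bertrand wages are $1$ and $2$. Firm 2 cannot offer $2$ to the second type while paying $1$ to the first, so it is not a contender for the second type. If the first type is numerous, firm 2 will hardly compete for the second.

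The next result follows this reasoning to its end. For $g:\Theta\to[0,\infty)$, define
\[
B_ig(\theta):=\min\Big\{v_i(\theta),\ \inf_{\theta'\in\Theta}\big[g(\theta')+d_i(\theta,\theta')\big]\Big\}.
\]
By the triangle inequality, $B_ig$ is the largest $i$-admissible function below both $v_i$ and $g$. In particular, $i$ is a contender for $\theta$ exactly when $B_is(\theta)=s(\theta)$. Let $Tg(\theta)$ be the second-highest of $B_1g(\theta),\dots,B_ng(\theta)$. The map $T$ is order preserving and $0\le Tg\le g$. The \emph{wage floor} is the pointwise decreasing limit
\[
\varphi:=\lim_{k\to\infty}T^ks.
\]
In a contested market $Ts=s$, so $\varphi=s$. In the two-type example, $\varphi\equiv1$.

\begin{theorem}\label{floor}
Consider any market.
\begin{enumerate}
\item[(a)] For every population and every equilibrium, $W\ge\varphi$ almost everywhere.
\item[(b)] For every type $\theta$ and $\delta>0$, there is a finitely supported population with an atom at $\theta$ such that a mixed equilibrium without overbidding exists, and every equilibrium without overbidding has $W\le\varphi(\theta)+\delta$ almost everywhere on type $\theta$.
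\end{enumerate}
\end{theorem}

The last result concerns approximate equilibria. Write $t_+:=\max\{t,0\}$.

\begin{theorem}\label{approx}
Let $\varepsilon\in(0,1)$ and $L:=\log(1/\varepsilon)$.
\begin{enumerate}
\item[(a)] In any market and population, every profile with $R\le\varepsilon V$ satisfies
\[
\E(\varphi-W)_+\le 4V/\sqrt L.
\]
If the market is contested, it also satisfies $\E(h-y)\le18V/\sqrt L$. If no firm rations in the profile, the two bounds can be replaced by $2V\sqrt\varepsilon$ and $9V\sqrt\varepsilon$.
\item[(b)] If $\varepsilon<1/e$, there are a contested two-firm market, a population with $V=1$, and a pure profile without overbidding such that $R\le\varepsilon$ and $\E(\varphi-W)_+\ge1/(6\sqrt L)$.
\end{enumerate}
\end{theorem}

\section{Proof}\label{proof}

The proof has three steps. The first bounds wage shortfalls and lost output in terms of regret. The second applies these bounds to contested markets. The third constructs populations that hold wages near the floor.

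\subsection*{Step 1: Shadow Wages and Profitable Deviations}

The deviations are built from the functions $b_i:=B_i\varphi$. The following lemma is proved in the Appendix.

\begin{lemma}\label{fixed}
The functions $\varphi$ and $b_i$ are universally measurable. Each $b_i$ is $i$-admissible and satisfies $0\le b_i\le\min\{v_i,\varphi\}$. At every type, $b_i=\varphi$ for at least two firms.
\end{lemma}

Fix a profile with $R<\infty$, and let $(a,W)$ be its random allocation. Let $W_{-i}:=\max\{0,\max_{j\ne i}w_j\}$ be the worker's best alternative to firm $i$, so that $W_{-i}\le W$.

A \emph{schedule} for firm $i$ is a universally measurable function $z(\omega_i,\theta)$ with $0\le z\le v_i$ that is $i$-admissible on $\Theta$ for each $\omega_i$. The functions $0$, $b_i$ and $v_i$ are schedules. Finite maxima, minima and convex combinations of schedules are schedules. Define
\[
G_i(z):=(v_i-z)\one\{z\ge W_{-i}\}-(v_i-W)\one\{a=i\}.
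\]
This is the gain on a worker if firm $i$ switches to offering $z$ to everyone and wins all ties.

\begin{lemma}\label{dev}
Every schedule $z$ for firm $i$ satisfies $\E G_i(z)\le r_i$.
\end{lemma}

\begin{proof}
For $t\in(0,1)$, the schedule $(1-t)z+tv_i$ agrees with a Borel function outside a Borel null set of pairs $(\omega_i,\theta)$. Offering it outside that set, and making no offers on that set, is a feasible strategy. No hire makes a loss. Almost everywhere on $\{W_{-i}\le z<v_i\}$, the worker strictly prefers this offer to every alternative. Hence
\[
\pi_i+r_i\ge(1-t)\,\E\big[(v_i-z)\one\{z\ge W_{-i}\}\big].
\]
Let $t\to0$.
\end{proof}

Define the \emph{shadow wage} of firm $i$ by the extension formula of \citet{McShane}:
\[
u_i(\omega_i,\theta):=\Big(\sup_{x':\,w_i(\omega_i,x')\ge0}\big[\min\{w_i(\omega_i,x'),v_i(x')\}-d_i(x',\theta)\big]\Big)_+,
\]
where the supremum of the empty set is $-\infty$.

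\begin{lemma}\label{shadow}
The shadow wage $u_i$ is a schedule, and $u_i=\min\{w_i,v_i\}$ wherever firm $i$ makes an offer.
\end{lemma}

\begin{proof}
For $c\ge0$, the set $\{u_i>c\}$ is the projection of a Borel set, so it is universally measurable. Admissibility follows from $d_i(x',\theta')\le d_i(x',\theta)+d_i(\theta,\theta')$. Since $v_i(x')-d_i(x',\theta)\le v_i(\theta)$, we have $u_i\le v_i$. Finally, $\min\{w_i,v_i\}$ is $i$-admissible on the set of workers with an offer. At such a worker $x$, the supremum is therefore attained by $x'=x$.
\end{proof}

The obstacle created by rationing is measured by
\[
D:=\big(\max_i u_i-W\big)_+.
\]
If no firm rations, then $D=0$ by Lemma~\ref{shadow}. In general, a firm with $u_i>W$ could hire the worker at a profit by keeping all its wages at least a fraction $t$ below productivity. It would risk only those employees on whom its margin is less than $t$. A given employee can deter such cuts over only a limited range of scales of $t$, which leads to the following bound.

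\begin{proposition}\label{ration}
For every $\tau\in(0,1)$,
\[
\E D\le\tau V+\frac{V+R/\tau}{\log(1/\tau)}.
\]
In particular, $D=0$ almost everywhere in every equilibrium.
\end{proposition}

\begin{proof}
Let $m_i:=(1-W/v_i)_+$, with $m_i:=0$ when $v_i=0$, and let $H_i:=\{u_i>W\}$. By Lemma~\ref{shadow}, $a\ne i$ on $H_i$. For $t\in(0,1)$, consider the schedule $z:=\min\{u_i,(1-t)v_i\}$.
\begin{itemize}
\item If $a=i$ and $m_i\ge t$, then $z=W$ and $G_i(z)=0$.
\item If $a=i$ and $m_i<t$, then $G_i(z)\ge-v_im_i$.
\item If $a\ne i$, then $G_i(z)\ge0$. On $H_i\cap\{m_i\ge t\}$ we have $z\ge W$, so $G_i(z)\ge tv_i$.
\end{itemize}
Lemma~\ref{dev} gives
\[
t\,\E\big[v_i\one_{H_i}\one\{m_i\ge t\}\big]\le r_i+\E\big[v_im_i\one\{a=i,\ m_i<t\}\big].
\]
Integrate against $dt/t^2$ over $(\tau,1)$ and sum over $i$. Since $m\int_m^1t^{-2}dt\le1$ for $m\in(0,1]$, the result is
\begin{equation}\label{logbound}
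\sum_i\E\big[v_i\one_{H_i}\one\{m_i>\tau\}\log(m_i/\tau)\big]\le R/\tau+\E y\le R/\tau+V.
\end{equation}
If $D>0$, then $D=u_i-W\le v_im_i$ for some $i$ for which $H_i$ occurs. Thus
\[
D\le\tau h+\sum_iv_i\one_{H_i}(m_i-\tau)_+.
\]
By concavity, $\log(m/\tau)\ge(m-\tau)\log(1/\tau)$ for $m\in[\tau,1]$. Combining these facts with \eqref{logbound} proves the bound. When $R=0$, let $\tau\to0$.
\end{proof}

With $D$ under control, firms can be made to bid against each other. The proof of the second inequality below adapts the one-product calculation of \citet[Theorem 2.1]{Chemla} and \citet{Agrawal}.

\begin{proposition}\label{bounds}
Let $Q:=R+\E D$. Then $\E(W-y)_+\le R$ and $\E(\varphi-W)_+\le2\sqrt{VQ}$. If the market is contested, then also $\E(h-y)\le9\sqrt{VQ}$.
\end{proposition}

\begin{proof}
Given a schedule $g_i$, write $G_i:=G_i(\max\{u_i,g_i\})$. Then
\begin{equation}\label{raise}
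\begin{aligned}
G_i&=(W-v_i)_+-(g_i-W)_+&&\text{if }a=i,\\
G_i&\ge0&&\text{if }a\ne i,\\
G_i&\ge v_i-g_i-D&&\text{if }a\ne i\text{ and }g_i\ge W.
\end{aligned}
\end{equation}
For the first line, the new wage is $\max\{W,g_i\}$ if $W\le v_i$, and is $v_i$ otherwise. For the third, $u_i\le W+D$, so the new wage lies between $W$ and $g_i+D$. By Lemma~\ref{dev}, $\E\sum_iG_i\le R$. I apply this with three choices of $(g_i)$. Fix $t\in(0,1)$.

First, $g_i=0$ gives $\E(W-y)_+\le R$.

Second, take $g_i=\lambda b_i$ with $\lambda\in[0,1]$. Where $\lambda\varphi\le W$, every $G_i$ is nonnegative. Where $\lambda\varphi>W$, the employer, if there is one, loses at most $\lambda\varphi-W$. By Lemma~\ref{fixed}, some firm $j\ne a$ has $b_j=\varphi\le v_j$, and it gains at least $(1-\lambda)\varphi-D$. Hence
\[
\E\big[(\varphi+W-2\lambda\varphi)\one\{\lambda\varphi>W\}\big]\le Q.
\]
The integrand is at most $h$ in absolute value. Its integral over $\lambda\in[0,1-t]$ equals $t\,((1-t)\varphi-W)_+$. By Fubini's theorem,
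\begin{equation}\label{short}
S:=\E(\varphi-W)_+\le tV+Q/t.
\end{equation}

Third, suppose the market is contested, so that $\varphi=s$. Put $\Gamma:=h-s$ and $N:=\{y<h\}$, and take $g_i=(1-t)b_i+tv_i$. Then $g_i\le s+t\Gamma$, with equality for a firm $j$ that is both best and a contender. The employer loses at most $(s-W)_++t\Gamma$. On $N\cap\{W\le s+t\Gamma\}$, firm $j$ is not the employer and gains at least $(1-t)\Gamma-D$. Therefore
\[
\E\big[\Gamma\one_N\one\{W\le s+t\Gamma\}\big]\le Q+S+2tV.
\]
On $N$ we have $y\le s$, so $W>s+t\Gamma$ implies $W-y\ge t\Gamma$. Thus
\[
\E\big[\Gamma\one_N\one\{W>s+t\Gamma\}\big]\le R/t.
\]
Also $h-y\le\Gamma\one_N+(s-W)_++(W-y)_+$. Using \eqref{short} and $R\le Q\le Q/t$, we obtain
\begin{equation}\label{loss}
\E(h-y)\le Q+2S+2tV+R/t+R\le4tV+5Q/t.
\end{equation}

If $0<Q<V$, set $t=\sqrt{Q/V}$ in \eqref{short} and \eqref{loss}. If $Q=0$, let $t\to0$. If $Q\ge V$, both left-hand sides are at most $V\le\sqrt{VQ}$.
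\end{proof}

\begin{proof}[Proof of Theorems~\ref{floor}(a) and \ref{approx}(a)]
In equilibrium $Q=0$ by Proposition~\ref{ration}. If $R\le\varepsilon V$, then taking $\tau=\varepsilon$ gives $Q\le2\varepsilon V+2V/L\le4V/L$, because $\varepsilon L\le1$. Without rationing, $Q=R\le\varepsilon V$. In each case apply Proposition~\ref{bounds}.
\end{proof}

\subsection*{Step 2: Equilibrium Allocations in Contested Markets}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
In equilibrium $R=Q=0$. Proposition~\ref{bounds} then gives $y=h$ and $s\le W\le y$ almost everywhere, so the equilibrium is competitive.

Suppose also that there is no overbidding. Where $v_i>s$, firm $i$ is the only best firm and so is a contender. Almost everywhere on that set, $b_i=s\ge W_{-i}$. Lemma~\ref{dev} with $z=b_i$ gives $\pi_i\ge\E(v_i-s)_+$. Summing over firms yields $\E(h-W)\ge\E(h-s)$. Since $W\ge s$, it follows that $W=s$ almost everywhere.

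Finally, take a Bertrand allocation $(a,W)$.\footnote{One exists: outside a null set, assign each worker to the lowest-numbered firm that is both best and a contender, and pay her $s$.} Let $X_0$ be a Borel set of full measure on which $y=h$, $W=s$, and the set of workers for whom each firm is a contender is Borel. Let firm $i$ offer $s(x)$ to $x\in X_0$ whenever $a(x)=i$ or $i$ is a contender for $x$. No offer exceeds productivity.

To check admissibility, suppose that $x$ and $x'$ both receive offers from $i$ and that $s(x)>s(x')+d_i(x,x')$. Then $i$ is not a contender for $x$, so $a(x)=i$. Moreover,
\[
v_i(x')\ge v_i(x)-d_i(x,x')\ge s(x)-d_i(x,x')>s(x').
\]
Thus $i$ is the only best firm for $x'$, and $a(x')=i$. This contradicts the admissibility of $W$ on $\{a=i\}$.

Let worker $x$ choose $a(x)$ whenever that is a highest-paying option, and the lowest-numbered such option otherwise. This induces the allocation. For each $i$, every worker in $X_0$ has an offer of $s$ from a rival of $i$. No strategy therefore earns firm $i$ more than $\E(v_i-s)_+$, which is what it earns already.
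\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under (i), $s=h$. A best firm $i$ for $\theta$ satisfies
\[
s(\theta)=v_i(\theta)\le v_i(\theta')+d_i(\theta,\theta')\le s(\theta')+d_i(\theta,\theta'),
\]
so it is a contender. Competitive and Bertrand allocations coincide, and Theorem~\ref{main}(a) applies.

Under (ii), let $d$ be the common rule. The function $s=\max_{i\ne j}\min\{v_i,v_j\}$ is admissible, so every firm with $v_i\ge s$ is a contender and the market is contested. Take a competitive allocation and a Borel set $X_0$ of full measure on which its defining conditions hold. Suppose $x,x'\in X_0$ and $W(x)>W(x')+d(x,x')$. Then $x$ has an employer $i$, and
\[
v_i(x')\ge v_i(x)-d(x,x')\ge W(x)-d(x,x')>W(x')\ge s(x').
\]
So $i$ employs $x'$ too, a contradiction. Hence every firm can offer $W$ on $X_0$. Let workers break ties as above. Firm $i$ then earns $\E(v_i-W)_+$ and cannot earn more.
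\end{proof}

\subsection*{Step 3: Populations That Attain the Floor}

For a nonempty finite $A\subset\Theta$, let $B_i^A$, $T_A$ and $\varphi^A$ denote the operators and the floor of the market restricted to $A$. The next lemma, proved in the Appendix, ensures that the equilibria studied in this step exist.

\begin{lemma}\label{exist}
Every finitely supported population has a mixed equilibrium without overbidding.
\end{lemma}

In a profile without overbidding, Lemma~\ref{shadow} implies that, almost everywhere,
\begin{equation}\label{noover}
W\le\max_ju_j\qquad\text{and}\qquad W_{-i}\le\max_{j\ne i}u_j.
\end{equation}
It is therefore enough to bound shadow wages.

\begin{proposition}\label{attain}
For every nonempty finite $A\subset\Theta$ and $\delta>0$, there is a population with support $A$ such that, in every equilibrium without overbidding, $u_j\le\varphi^A+\delta$ on $A$ almost surely for every firm $j$.
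\end{proposition}

\begin{proof}
I first order the $K$ types of $A$. Suppose $\theta_l$ and $p_l$ have been chosen for $l<k$. For each remaining type $\theta$, let
\[
C_i^k(\theta):=\min\Big\{v_i(\theta),\ \min_{l<k}\big[p_l+d_i(\theta,\theta_l)\big]\Big\},
\]
where an empty minimum is $\infty$. This is the most that firm $i$ can offer $\theta$ without overbidding if it pays each earlier type $\theta_l$ at most $p_l$. Choose $\theta_k$ to minimize the second-highest of $C_1^k(\theta),\dots,C_n^k(\theta)$, and let $p_k$ be the minimum.

At every remaining type, two firms have $C_i^k\ge p_k$. These firms also have $C_i^{k+1}=\min\{C_i^k,\,p_k+d_i(\cdot,\theta_k)\}\ge p_k$. Hence $p_1\le\dots\le p_K$. Define $p(\theta_k):=p_k$. Two firms have $C_i^k(\theta_k)\ge p_k$, and $p_l\ge p_k$ for $l\ge k$, so these firms have $B_i^Ap(\theta_k)\ge p_k$. Thus $T_Ap=p$. Since $p\le s$ and $T_A$ preserves order, $p\le\varphi^A$.

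Next put $\eta:=\delta/(2K)$ and $\bar h:=\max_Ah$. Give $\theta_k$ a mass $F_k>0$, with masses decreasing so quickly that
\begin{equation}\label{weights}
\eta F_k>\bar h\sum_{l>k}F_l\qquad\text{for all }k.
\end{equation}
Fix an equilibrium without overbidding. I show by induction on $k$ that $u_j(\omega_j,\theta_k)\le p_k+2k\eta$ almost surely for every $j$, which proves the proposition.

Assume the claim for all $l<k$, and put $q:=p_k+2(k-1)\eta$. Let $i$ maximize $C_i^k(\theta_k)$. For $j\ne i$, the induction hypothesis and the fact that $u_j$ is a schedule give
\[
u_j(\omega_j,\theta_k)\le C_j^k(\theta_k)+2(k-1)\eta\le q\qquad\text{almost surely.}
\]
It remains to show that $J:=\{\omega_i:u_i(\omega_i,\theta_k)>q+2\eta\}$ is null. Consider the schedule $z$ that equals $u_i$ for $\omega_i\notin J$ and equals
\[
\min\{u_i,\ q+\eta+d_i(\cdot,\theta_k)\}
\]
for $\omega_i\in J$. By \eqref{raise} with $g_i=0$, we have $G_i(z)\ge0$ wherever $z=u_i$. On $J$, the following hold almost everywhere.
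\begin{itemize}
\item At $\theta_l$ with $l<k$, we have $u_i\le p_l+2l\eta\le q$. So $z=u_i$ and $G_i(z)\ge0$.
\item At $\theta_k$, we have $z=q+\eta\ge W_{-i}$ by \eqref{noover}. The original profit on the worker is $0$ or $v_i-u_i$, and so is at most $v_i-u_i$. Hence $G_i(z)\ge u_i-q-\eta\ge\eta$.
\item At $\theta_l$ with $l>k$, we have $G_i(z)\ge-\bar h$.
\end{itemize}
Lemma~\ref{dev} gives $0\ge P(J)\big(\eta F_k-\bar h\sum_{l>k}F_l\big)$. By \eqref{weights}, $P(J)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\theta$ be a type at which the market fails to be contested. Some firm is not a contender for $\theta$, which implies $s(\theta)>0$. For each non-contender $j$ with $v_j(\theta)\ge s(\theta)$, choose a type $\theta^j$ with $s(\theta^j)+d_j(\theta,\theta^j)<s(\theta)$. Let $A$ consist of $\theta$ and these types, so $|A|\le n+1$. Choose $\delta>0$ such that
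\begin{equation}\label{gap}
B_j^As(\theta)+\delta<s(\theta)\qquad\text{for every non-contender }j.
\end{equation}
Take the population of Proposition~\ref{attain}. Lemma~\ref{exist} gives existence. Consider any equilibrium without overbidding.

If $\theta$ has at most one contender, then \eqref{gap} gives $\varphi^A(\theta)+\delta\le T_As(\theta)+\delta<s(\theta)$. By \eqref{noover}, almost all workers of type $\theta$ earn less than $s(\theta)$.

Otherwise, no best firm for $\theta$ is a contender. Since $u_j\le s+\delta$ on $A$ and $u_j$ is a schedule, every best firm $j$ has $u_j(\omega_j,\theta)\le B_j^As(\theta)+\delta<s(\theta)$ almost surely. So almost no worker of type $\theta$ is employed by a best firm at a wage of at least $s(\theta)$. In neither case is the equilibrium competitive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{floor}(b)]
Enlarging $A$ weakly lowers $T_A^ks$ on the original set. I claim that for every $k$, $\theta$ and $\gamma>0$, some finite $A\ni\theta$ satisfies $T_A^ks(\theta)\le T^ks(\theta)+\gamma$. For $k=0$, take $A=\{\theta\}$. To pass from $k$ to $k+1$, choose for each firm $i$ a type $\theta^i$ that comes within $\gamma/2$ of the infimum in $B_i(T^ks)(\theta)$. Apply the claim for $k$ to each $\theta^i$ with tolerance $\gamma/2$, and let $A$ be the union of the resulting sets and $\{\theta\}$. Then $B_i^A(T_A^ks)(\theta)\le B_i(T^ks)(\theta)+\gamma$ for every $i$, which proves the claim.

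Since $\varphi^A\le T_A^ks$, taking $k$ large and $\gamma$ small gives a finite $A\ni\theta$ with $\varphi^A(\theta)\le\varphi(\theta)+\delta/2$. Now apply Proposition~\ref{attain} with $\delta/2$, together with \eqref{noover} and Lemma~\ref{exist}.
\end{proof}

\section{Discussion}\label{discussion}

Bertrand's conclusion holds for all populations precisely when a best firm and one rival can each bid every worker's Bertrand wage without disturbing the Bertrand wages of others. The converse in Theorem~\ref{main} selects a population. For finite markets without coincidences among Bertrand wages and pay limits, the same condition is decisive for each fixed population.

\begin{proposition}\label{generic}
Let $\Theta$ be finite, let every type have positive mass, and suppose that $s(\theta)-s(\theta')\ne d_i(\theta,\theta')$ for all $i$ and all $\theta\ne\theta'$. If the market is contested, every equilibrium without overbidding is Bertrand. Otherwise none is.
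\end{proposition}

The proof is in the Appendix. Under monotonicity, the hypothesis on $s$ holds whenever distinct types have distinct Bertrand wages. Several further points bear on the scope of the results.

\begin{itemize}
\item With two firms subject to monotonicity, the market is contested exactly when $s$ is admissible for both. Equivalently, $s(\theta)>s(\theta')$ must imply $v_i(\theta)>v_i(\theta')$ for $i=1,2$.

\item Small disagreements can remove the floor entirely. Take monotonicity, $\Theta=\{0,\dots,2K\}$, $v_1(\theta)=\lfloor\theta/2\rfloor/K$ and $v_2(\theta)=\lceil\theta/2\rceil/K$, so that $|v_1-v_2|\le1/K$. By Lemma~\ref{fixed}, $\varphi=b_1=b_2$ is admissible for both firms. Any two adjacent types are equally productive at one of the firms, so $\varphi$ is constant and equals $\varphi(0)=0$. By Theorem~\ref{floor}, for suitable populations a worker worth $1$ to both firms earns almost nothing in every equilibrium without overbidding. Her type is rare in the populations constructed.

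\item The assumption that firms may pay productivity cannot be dropped. Suppose two identical firms must each pay a single wage, and productivities $1$ and $2$ both have positive mass. In a competitive equilibrium, a firm offering $2$ would know that its rival offers $1$. It would gain by offering $3/2$ to the more productive type, so no equilibrium is competitive.

\item Two questions are not settled here. The necessity of being contested uses mixed equilibria, and I do not characterize the markets in which all \emph{pure} equilibria are competitive. Also, Theorem~\ref{approx}(b) uses firms with different productivities and pay rules. It shows that the order of the wage bound is best possible across markets, but a faster rate may hold in the particular market of \citet{KPH}.
\end{itemize}

\appendix
\section*{Appendix: Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{fixed}]
Analytic subsets of standard Borel spaces are universally measurable. They include the Borel sets and are closed under countable unions, countable intersections, and Borel images and preimages \citep[Sections 14 and 21]{Kechris}. Suppose that $\{g<c\}$ is analytic for every $c$. Then $\{B_ig<c\}$ is the union of $\{v_i<c\}$ and the projection onto the first coordinate of
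\[
\bigcup_{q\in\mathbb Q}\big\{(\theta,\theta'):g(\theta')<q,\ d_i(\theta,\theta')<c-q\big\},
\]
so it is analytic. The property passes to $Tg=\max_{i\ne j}\min\{B_ig,B_jg\}$ and to decreasing limits. Hence it holds for $\varphi$ and $b_i$.

Because infima commute, $B_i(T^ks)$ decreases to $B_i\varphi$. Taking second-highest values gives $T\varphi=\varphi$. Each $b_i$ is admissible and lies between $0$ and $\min\{v_i,\varphi\}$ by construction. The second-highest of the $b_i$ equals $\varphi$, so at least two of them do.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{exist}]
I use the theorem of \citet{SZ}. Suppose finitely many players have compact metric strategy spaces, and $\Psi$ is a bounded, upper hemicontinuous correspondence from strategy profiles to payoff vectors with nonempty, compact, convex values. Then $\Psi$ has a Borel selection $\psi$ such that the game with payoffs $\psi$ has a mixed Nash equilibrium.

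Let $A$ be the support of the population. Let $Z_i$ be the compact convex set of $i$-admissible functions $z_i$ on $A$ with $0\le z_i\le v_i$, regarded as offers to all workers with types in $A$. Let $\Psi(z)$ be the set of profit vectors obtained by dividing each type among its highest bidders. This correspondence is bounded, has a closed graph, and has nonempty convex values. Take a selection $\psi$ and a mixed equilibrium as in the theorem.

The selection may depend on entire menus, so it must be replaced by a rule that workers can follow. Let
\[
U_i(z):=\sum_{\theta\in A}F(\{\theta\})\big(v_i(\theta)-z_i(\theta)\big)\one\Big\{z_i(\theta)\ge\max_{j\ne i}z_j(\theta)\Big\}.
\]
Then $\psi_i\le U_i$. Also $\psi_i((1-t)z_i'+tv_i,z_{-i})\ge(1-t)U_i(z_i',z_{-i})$ for all $z_i'\in Z_i$ and $t\in(0,1)$. The equilibrium property and independence give
\begin{equation}\label{sz}
\E\psi_i(z)\ge\sup_{z_i'\in Z_i}\E U_i(z_i',z_{-i})\ge\E U_i(z).
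\end{equation}
Hence $\psi=U$ almost surely. It follows that, almost surely, each type has at most one highest bidder with a positive margin. Such a bidder is strictly more productive than the other highest bidders.

Let every worker with an offer join the most productive of her highest bidders, with remaining ties broken by firm number. Under this rule, firm $i$ earns $U_i(z)$ almost surely. Any other menu earns at most $U_i(z_i',z_{-i})$, where $z_i'\in Z_i$ is its shadow wage restricted to $A$. By \eqref{sz} and independence, no deviation is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}(b)]
The construction has three groups of workers. A \emph{ladder} of employees with margins at all scales discourages firm 1 from bidding for a small group of \emph{captives}. The captives in turn soften firm 2's bidding for a large \emph{grid} of workers. The distributions on the grid adapt the equal-profit distributions of \citet{Varian} and \citet{BM}.

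Since $L>1$, we have $\kappa:=1/(2\sqrt L)<1/2$. Let $c_1$ and $c_2$ be independent random variables on $[\kappa,1]$ with
\[
\Pr(c_1\ge c)=\begin{cases}\kappa/c,&\kappa\le c\le1/2,\\ 2\kappa(1-c)/c,&1/2\le c\le1,\end{cases}
\qquad\Pr(c_2\ge c)=\kappa/c,\quad\kappa\le c\le1.
\]
The law of $c_1$ has no atoms. The groups, with masses to be normalized at the end, are as follows.
\begin{itemize}
\item Ladder types $m\in[\varepsilon,1]$ have density $1/(mL)$ and total mass $1$. Here $v_1=1$ and $v_2=1-m$.
\item Grid types $(c_1,c_2)$ have the joint law above and total mass $1$. Here $v_1=v_2=1$.
\item Captive types $c_2\in[1/2,1]$ have measure $2\kappa$ times the law of $c_2$ on that interval, and total mass $4\kappa^2=1/L$. Here $v_1=v_2=1$.
\end{itemize}
Set $d_1(\theta,\theta')=0$ if $\theta$ and $\theta'$ are grid types with the same $c_1$, or if $\theta$ is a ladder type and $\theta'$ is a captive type. Set $d_2(\theta,\theta')=0$ if each of $\theta,\theta'$ is a grid or captive type and they have the same $c_2$. All other values off the diagonal are $\infty$. The zero sets are transitive, so these are pay rules. Both $v_1\equiv1$ and $s=v_2$ are admissible for both firms. The market is therefore contested, and $\varphi=s$.

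Consider the following pure profile. Both firms offer $1-m$ on the ladder. Firm $i$ offers $1-c_i$ on the grid. Firm 2 offers $1-c_2$ to captives, and firm 1 makes them no offer. Workers accept zero wages and break ties in favor of firm 1.

Firm 2 has no regret. It cannot profit on the ladder. Within a class of workers sharing $c_2$, it must offer a single wage $1-c$, and only $c\in[0,1]$ can be profitable. Per unit of the law of $c_2$, it then earns at most
\[
c\Pr(c_1\ge c)+2\kappa c\,\one\{c_2\ge1/2\}.
\]
If $c_2<1/2$, this is at most $\kappa$, with equality on $[\kappa,1/2]$. If $c_2\ge1/2$, it is at most $2\kappa$, with equality on $[1/2,1]$. Because $c_1$ has no atoms, the prescribed choice $c=c_2$ earns the maximum in both cases.

Firm 1 cannot gain on the grid. There it earns $\kappa$ per unit mass in each class of workers sharing $c_1$, and $c\Pr(c_2\ge c)\le\kappa$ for all $c\in[0,1]$. It cannot gain on any ladder worker either. A profitable deviation must therefore make offers to captives with infimum $1-t$ for some $t\in(0,1]$. These offers earn at most $t/L$. They also force all of its ladder offers to be at most $1-t$, so it loses the ladder types with $m<t$, who yielded profit $(t-\varepsilon)_+/L$. Its regret is thus at most $\varepsilon/L$.

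Every grid worker has $\varphi-W=\min\{c_1,c_2\}\ge\kappa$. Dividing all masses by their total $2+1/L\in(2,3)$ gives $V=1$, $R\le\varepsilon$, and $\E(\varphi-W)_+\ge\kappa/3=1/(6\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generic}]
The contested case follows from Theorem~\ref{main}(a). Suppose that the condition fails at $\theta$, so that $s(\theta)>0$, and that some equilibrium without overbidding is Bertrand. By Proposition~\ref{ration} and full support, $u_j\le s$ on $\Theta$ almost surely, and hence $u_j\le B_js$. A firm that employs a positive expected mass of type $\theta$ is best for it and pays $s(\theta)$, so it is a contender. Since the condition fails, this firm $i$ is the only contender, and it employs almost all workers of type $\theta$.

Choose $\eta>0$ so that $B_js(\theta)\le s(\theta)-\eta$ for all $j\ne i$, and so that $\eta$ is at most every positive number of the form $s(\theta)+d_i(\theta',\theta)-s(\theta')$. Consider the schedule
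\[
z:=\min\{u_i,\ s(\theta)-\eta+d_i(\cdot,\theta)\}.
\]
Almost everywhere that firm $i$ employs a type $\theta'\ne\theta$, we have $s(\theta')=u_i(\omega_i,\theta')\le s(\theta)+d_i(\theta',\theta)$. The inequality is strict by hypothesis, so $z=u_i$ there. Thus $G_i(z)\ge0$ almost everywhere off type $\theta$. On type $\theta$, \eqref{noover} gives $z=s(\theta)-\eta\ge W_{-i}$, so $G_i(z)=\eta$ almost everywhere. This contradicts Lemma~\ref{dev}.
\end{proof}

\end{document}
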